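\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of tail estimates for\\ Randomized Incremental Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ segments in general position with $m$ crossings, the randomized
incremental construction of Clarkson and Shor creates $O(m+n\log n)$
conflict-graph edges in expectation. Sen's tail estimate says that for
$m\ge\beta n\log^2 n$, with $\beta$ a suitable constant, this number is $O(m)$
except with probability $\exp(-m/(n\log^2 n))$, plus an inverse polynomial term
that his statement leaves implicit.

We give a short proof in which that term shrinks to $\exp(-\log^2 n/\alpha(n))$.
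The proof computes only conditional means and reads the insertion order both
backwards and forwards. It also applies to Delaunay triangulations. An example
shows that some additive term is necessary once $m$ is much larger than
$n\log^4 n\log\log n$.
\end{abstract}

\section{Introduction}

Randomized incremental construction (RIC) builds a geometric structure on $n$
objects by inserting them in uniformly random order. In the framework of
Clarkson and Shor \cite{CS89} the structure is a set of \emph{configurations},
such as triangles or trapezoids. The algorithm keeps a \emph{conflict graph},
which joins each current configuration to the uninserted objects that would
destroy it. The \emph{work} $T$ is the number of edges that the insertions add
to this graph. For the trapezoidal map of $n$ segments with $m$ crossings,
$\E[T]=O(m+n\log n)$.

The first tail estimates concerned other measures of cost. Matou\v{s}ek and
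Seidel \cite{MS92} treated Mulmuley's algorithm \cite{Mu88} when $m$ is at least
a large constant times $n\log^{15}n$. Mehlhorn, Sharir and Welzl \cite{MSW93}
obtained the tail $\exp(-\Omega(m/(n\log n)))$, for
$m\ge n\log n\log\log\log n$, for algorithms that do not keep the full conflict
graph. Clarkson, Mehlhorn and Seidel \cite{CMS93} bounded the number of
configurations created. The more recent work of Gudmundsson and Seybold
\cite{GS} concerns history-based search structures.

The conflict graph itself was treated by Sen \cite{Sen18,Sen19}, using
Freedman's variance inequality \cite{Fre75}. We follow the numbering of
\cite{Sen18}. His main theorem (Theorem~9) is that, for a suitable constant
$\beta$ and $m\ge\beta n\log^2 n$,
\begin{equation}\label{sen}
\Pr[T\ge Cm]\le\exp\Big(-\frac{m}{n\log^2 n}\Big)+n^{-a}.
\end{equation}
Here $a$ is any fixed exponent and $C$ is a constant. The printed statement
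shows neither $C$ nor $n^{-a}$. The constant appears in his derivation, and the
additive term belongs to the form of Freedman's inequality that he adopts at the
end of his Section~2. Neither can be omitted. Each crossing produces its own
conflict edge, so $T\ge m$ in every run. Without the additive term,
\eqref{sen} is false for large $m$, as we show in Section~\ref{sec:lower}.

We give a short proof of a stronger form of \eqref{sen}. For segments in general
position with $m\ge n\log^2 n$, and an absolute constant $C$,
\begin{equation}\label{ours}
\Pr[T\ge Cm]\le\max\Big\{\exp\Big(-\frac{m}{n\log^2 n}\Big),\
\exp\Big(-\frac{\log^2 n}{\alpha(n)}\Big)\Big\},
\end{equation}
where $\alpha$ is the inverse Ackermann function. The second term is eventually
smaller than every inverse polynomial, and it plays no role when
$m\le n\log^4 n/\alpha(n)$.

\medskip\noindent\textbf{Remark.} Like Sen, we count changes to the data
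structure rather than machine operations. Logarithms are natural and $n\ge3$.
We write $\alpha=\alpha(n)$ and assume $1\le\alpha\le\log n$, which requires
altering only finitely many values of the function.

\subsection{Main techniques and organization}

A sum of bounded nonnegative variables is unlikely to be much larger than the
sum of their conditional means. It is also unlikely to be much smaller. Using
the two statements alternately, we bound each quantity in the following list by
the next one, with suitable weights on the steps:
\begin{center}
work,\quad size of the conflict graph,\quad structural change,\quad
crossings in the sample,\quad $m$.
\end{center}
The main point is the second comparison, the only one that runs forwards in
time. If the conflict graph is large, then the next insertion destroys many
configurations on average, and all of these had to be created earlier.

Section~\ref{sec:tools} proves the one inequality we need, and
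Section~\ref{sec:general} makes the four comparisons. Section~\ref{sec:delaunay}
applies the result to Delaunay triangulations. Section~\ref{sec:segment} applies
it to segments and proves \eqref{ours}. The last section gives lower bounds.

\section{Basic tools}\label{sec:tools}

Let $S$ be a set of $n$ objects and $\Pi$ a set of configurations. Each
$\sigma\in\Pi$ has a defining set $d(\sigma)\subseteq S$ and a conflict list
$K(\sigma)\subseteq S\setminus d(\sigma)$, whose size is $\ell(\sigma)$. We fix a
constant $c\ge1$ with $|d(\sigma)|\le c$ for all $\sigma$ and $|\Pi|\le n^c$.
Implied constants depend only on $c$, unless we say otherwise.

Let $x_1,\dots,x_n$ be a uniformly random ordering of $S$, and put
$R_k=\{x_1,\dots,x_k\}$. The structure after step $k\ge1$ is
\[
\Pi_k=\{\sigma\in\Pi:\ d(\sigma)\subseteq R_k,\ K(\sigma)\cap R_k=\emptyset\},
\]
and $\Pi_0=\emptyset$. Step $k$ creates $B_k=\Pi_k\setminus\Pi_{k-1}$ and
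destroys $D_k=\Pi_{k-1}\setminus\Pi_k$. A destroyed configuration never returns.
The work, and the size of the conflict graph after step $k$, are
\[
T=\sum_{k=1}^n\sum_{\sigma\in B_k}\ell(\sigma),\qquad
L_k=\sum_{\sigma\in\Pi_k}\ell(\sigma).
\]
Note that $L_n=0$.

Given the set $R_k$, the object $x_k$ is uniform in $R_k$ and $x_{k+1}$ is
uniform in $S\setminus R_k$. Let $\sigma\in\Pi_k$. For $k\ge2$, it was created at
step $k$ exactly when $x_k\in d(\sigma)$. For $k<n$, it is destroyed at step
$k+1$ exactly when $x_{k+1}\in K(\sigma)$. Hence
\begin{align}
\Pr[\sigma\in B_k\mid R_k]&\le c/k &&(1\le k\le n),\label{back}\\
\Pr[\sigma\in D_{k+1}\mid R_k]&\ge\ell(\sigma)/n &&(1\le k<n).\label{forw}
\end{align}
The first inequality is backward analysis \cite{Sei93}. The second is also
familiar from the analysis of expected costs; see \cite{CMS93}.

The next lemma is the conditional Chernoff bound of Freedman \cite{Fre73}, which
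is more elementary than his variance inequality.

\begin{lemma}\label{chernoff}
For $1\le k\le n$, let $X_k\in[0,M]$ be a function of $(R_{k-1},R_k)$, and put
$X=\sum_kX_k$. Let $\mu$ be either the \emph{forward sum}
$\sum_k\E[X_k\mid R_{k-1}]$ or the \emph{backward sum} $\sum_k\E[X_k\mid R_k]$.
For every real $\theta$ and $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{theta}
\theta X\le(e^\theta-1)\mu+Mt.
\end{equation}
In particular, each of the following holds with probability at least $1-e^{-t}$:
\[
\text{\rm(a)}\quad X\le2\mu+Mt,\qquad\qquad
\text{\rm(b)}\quad \mu\le\tfrac53(X+Mt).
\]
\end{lemma}

\begin{proof}
Scale so that $M=1$. Reveal the objects in the order $x_1,x_2,\dots$ in the
forward case, and $x_n,x_{n-1},\dots$ in the backward case. In both cases $X_k$
is known once $x_k$ is revealed, and its mean given everything revealed earlier
is the $k$-th term $\mu_k$ of $\mu$. By convexity
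$e^{\theta X_k}\le1+(e^\theta-1)X_k$, so the conditional mean of
$e^{\theta X_k}$ is at most $\exp((e^\theta-1)\mu_k)$. Taking conditional
expectations one step at a time gives $\E\exp(\theta X-(e^\theta-1)\mu)\le1$, and
Markov's inequality gives \eqref{theta}. For (a) take $\theta=1$. For (b) take
$\theta=-1$ and use $1-1/e>3/5$.
\end{proof}

The sum $\mu$ is random, and the lemma assumes no bound on it. This allows us to
chain several applications with only a union bound.

\section{A tail estimate for generic RIC}\label{sec:general}

Fix a simple graph on $S$ with $m$ edges, and let $m_k$ be the number of its
edges inside $R_k$. For segments this will be the graph of crossing pairs.
Suppose that, for some $z\ge1$, every insertion order and every $k$ satisfy
\begin{equation}\label{hyp}
|\Pi_k|\le c(k+m_k),\qquad |B_k|\le zk,\qquad |D_k|\le zk.
\end{equation}
Fix $t\ge1$. The three intermediate quantities are
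\[
\Lambda=\sum_{k=1}^n\frac{L_k}{k},\qquad
U=\sum_{k=1}^n\frac{|B_k|}{k},\qquad
Q=\sum_{k=2}^n\frac{m_k}{k(k-1)}.
\]
We discard five events of probability at most $e^{-t}$ each: one at the start of
Step~1, and one for each use of Lemma~\ref{chernoff}.

\paragraph{Step 1. Bounding the work.}
Put $q=t+(c+1)\log n$. If $\ell(\sigma)>nq/k$, then
$\Pr[\sigma\in\Pi_k]\le(1-\ell(\sigma)/n)^k\le e^{-q}$. There are at most
$n^{c+1}$ pairs $(\sigma,k)$. So, except with probability $e^{-t}$, we have
$\ell(\sigma)\le nq/k$ for all $k$ and all $\sigma\in\Pi_k$. (This is the usual
sampling argument of \cite{HW87,CS89}.) In that case no step costs more than
$zk\cdot nq/k=znq$, so $T$ is the sum of the variables
\[
X_k=\min\Big\{znq,\ \sum_{\sigma\in B_k}\ell(\sigma)\Big\}.
\]
By \eqref{back}, $\E[X_k\mid R_k]\le cL_k/k$. Part (a), with the backward sum,
gives
\begin{equation}\label{s1}
T\le2c\Lambda+znqt.
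\end{equation}

\paragraph{Step 2. Bounding the conflict graph.}
Take $X_1=0$ and $X_{k+1}=|D_{k+1}|/k\le2z$. By \eqref{forw},
$\E[X_{k+1}\mid R_k]\ge L_k/(nk)$, so the forward sum is at least $\Lambda/n$.
A configuration destroyed at step $k+1$ was created at some step $j\le k$. It
contributes $1/k$ to $X$ and $1/j$ to $U$, so $X\le U$. Part (b) gives
\begin{equation}\label{s2}
\Lambda/n\le\tfrac53(U+2zt).
\end{equation}

\paragraph{Step 3. Bounding the structural change.}
Take $X_k=|B_k|/k\le z$. By \eqref{back} and \eqref{hyp},
$\E[X_k\mid R_k]\le c|\Pi_k|/k^2\le c^2(1/k+m_k/k^2)$. Part (a), with the
backward sum, gives
\begin{equation}\label{s3}
U\le2c^2(1+\log n+Q)+zt.
\end{equation}

\paragraph{Step 4. Bounding the crossings.}
Take $X_1=0$ and $X_k=(m_k-m_{k-1})/(k-1)$ for $k\ge2$. The numerator is the
degree of $x_k$ inside $R_k$. It is at most $k-1$, and its mean given $R_k$ is
$2m_k/k$. Thus $X_k\le1$ and the backward sum is $2Q$. On the other hand, since
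$m_1=0$ and $m_n=m$, summation by parts gives
\[
X=\sum_{k=2}^nm_k\Big(\frac1{k-1}-\frac1k\Big)+\frac mn=Q+\frac mn.
\]
Part (b) says that $2Q\le\frac53(Q+m/n+t)$, that is,
\begin{equation}\label{s4}
Q\le5(m/n+t).
\end{equation}

\medskip
Inequalities \eqref{s2}--\eqref{s4} give
\begin{equation}\label{lam}
\Lambda=O(m+n\log n+znt),
\end{equation}
and then \eqref{s1} gives $T=O(m+znt(t+\log n))$. The failure probability is at
most $5e^{-t}$. Replacing $t$ by $t+2\le3t$ removes the factor $5$, and we have
proved the following.

\begin{theorem}\label{general}
Under \eqref{hyp} there is a constant $C$, depending only on $c$, such that for
all $t\ge1$,
\[
\Pr\big[\,T\ge C\big(m+znt(t+\log n)\big)\big]\le e^{-t}.
\]
\end{theorem}

\subsection{Comparison with the earlier analysis}

Exponential moments along the deletion order go back to \cite{MSW93,CMS93}. Sen
forms the Doob martingale of the total work along this order. He must then
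identify its increments and control the sum of their conditional variances. For
triangulations he uses the second-moment sampling bounds of \cite{CS89}. For
segments he estimates the sum, over the segments, of the squared number of
adjacent trapezoids, and averages it over samples.

The argument above needs none of these steps, and it does not even use the
Clarkson--Shor bound on $\E[L_k]$. The ingredients it shares with Sen's proof
are backward analysis, the sampling bound in Step~1, and the bound on the zone
of a segment in Section~\ref{sec:segment}.

\section{Application to Delaunay triangulation}\label{sec:delaunay}

Suppose that $|\Pi_k|\le ck$ always holds. Then \eqref{hyp} holds with the empty
graph and $z=c$. Taking $t=\min\{\gamma,a\log n\}$ in Theorem~\ref{general}
gives the following.

\begin{coro}\label{linear}
If $|\Pi_k|\le ck$ for every order and every $k$, then for all $a,\gamma\ge1$,
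\[
\Pr[\,T\ge C(a+1)\gamma\,n\log n\,]\le\max\{e^{-\gamma},n^{-a}\}.
\]
\end{coro}

Consider the Delaunay triangulation of $n$ points in general position, started
from a fixed enclosing triangle. A triangle is defined by its vertices in $S$
and conflicts with the points inside its circumcircle. There are $O(n^3)$
triangles and $|\Pi_k|=2k+1$, so the corollary applies. This is Sen's Lemma~8,
with its implicit additive term written out.

\medskip\noindent\textbf{Remark.} The bound also covers moving points between
the temporary triangles of the flipping algorithm \cite{GKS92}. Each flip
removes one old Delaunay triangle $\sigma$, for which $\ell(\sigma)\ge1$. The
quadrilateral of the flip lies in the circumdisc of $\sigma$, so at most
$\ell(\sigma)$ points are moved. The same is true when the triangle containing
the new point is split. The total cost is therefore $O(n+T)$.

\section{Application to segment intersections}\label{sec:segment}

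Let $S$ consist of $n$ segments with $m$ crossings, inside a bounding box.
\emph{General position} means that segments meet only in proper crossings of two
segments, and that all endpoints and crossings have distinct $x$-coordinates.
The trapezoidal map of a subset is obtained by drawing a vertical wall up and
down from each of its endpoints and crossings, as far as the next segment or the
box.

The configurations are the open trapezoids that occur in these maps. A trapezoid
conflicts with the segments that meet it. It is defined by its top, its bottom
and at most two segments for each side, so $|\Pi|=O(n^6)$. With these standard
definitions, $\Pi_k$ is the map of $R_k$ \cite{CS89,Mu94}. It remains to check
\eqref{hyp}.

Sweep the map from left to right. One trapezoid begins at the side of the box,
two at each left endpoint, one at each right endpoint and three at each
crossing. Hence
\begin{equation}\label{size}
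|\Pi_k|=1+3k+3m_k.
\end{equation}

To bound $|D_k|$ we use the theorem of Hart and Sharir \cite{HS86} that the lower
envelope of $k$ segments has $O(k\alpha(k))$ vertices. The trapezoids in $D_k$
are those met by $x_k$. Walking along $x_k$, we enter a new one only on crossing
a segment or a wall. There are fewer than $k$ segments, and fewer than $2k$ walls
through endpoints. If the wall of a crossing above $x_k$ reaches $x_k$, then that
crossing is a vertex of the lower envelope of the parts of $R_{k-1}$ lying
vertically above $x_k$. Crossings below $x_k$ are symmetric. So
$|D_k|=O(k\alpha)$. By \eqref{size}, $|B_k|\le|D_k|+3k+1$. Thus \eqref{hyp} holds
with $z=O(\alpha)$.

Now suppose $m\ge n\alpha\log n$, and apply Theorem~\ref{general} with
\[
t=\min\Big\{\frac{m}{n\alpha\log n},\ \sqrt{\frac{m}{n\alpha}}\Big\}\ge1.
\]
Then $n\alpha t(t+\log n)\le2m$, so the threshold in that theorem is $O(m)$. To
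compare exponents, put $u=m/(n\log^2n)$ and $v=\log^2n/\alpha$. The first entry
of the minimum is at least $u$, and the second equals $\sqrt{uv}$. Hence
$t\ge\min\{u,v\}$. This proves the main theorem.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for any $n$ segments in general
position with $m\ge n\alpha\log n$ crossings,
\[
\Pr[T\ge Cm]\le\exp\Big(-\min\Big\{\frac{m}{n\alpha\log n},\
\sqrt{\frac{m}{n\alpha}}\Big\}\Big).
\]
In particular, \eqref{ours} holds for $m\ge n\log^2n$. So does \eqref{sen}, for
every fixed $a$ and all sufficiently large $n$.
\end{theorem}

The algorithms of \cite{Mu88,CS89} that avoid the full conflict graph keep track
only of the endpoints of uninserted segments. For them, let $X_k$ be $|B_k|$ plus
the number of such endpoints lying in trapezoids of $B_k$, and let
$T'=\sum_kX_k$. Then $X_k=O(n\alpha)$. By \eqref{back} and \eqref{size}, the
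backward sum is at most
\[
\sum_k\frac ck\big(|\Pi_k|+2n\big)=O(n\log n+nQ).
\]
Lemma~\ref{chernoff}(a) and \eqref{s4} give $T'=O(m+n\log n+n\alpha t)$, except
with probability $2e^{-t}$. The choice $t=1+(m+n\log n)/(n\alpha)$ yields Sen's
Lemma~11, with no additive term.

\begin{coro}
There is an absolute constant $C$ such that, for any $n$ segments in general
position with $m\ge0$ crossings,
\[
\Pr[\,T'\ge C(m+n\log n)\,]\le\exp\Big(-\frac{m+n\log n}{n\alpha}\Big).
\]
\end{coro}

\section{How far can the tail bounds be improved?}\label{sec:lower}

We use the input from Section~6 of \cite{Sen18}, long segments stacked above
short ones, but consider a different event.

Let $n=4h$ and $0\le m\le\binom h2$. Place $h$ short disjoint segments side by
side on a horizontal line. Above them stack $2h$ long horizontal segments, each
extending beyond all the short ones on both sides. Far to the right, place $h$
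further segments with exactly $m$ crossings. For example, join $h$ points on one
vertical line to $h$ points on another by a permutation with $m$ inversions.
Perturb the endpoints into general position.

Let $r$ be an integer with $3\le r\le n/8$, and put
$b=\lceil r/\log r\rceil\le r$. Consider the event that
\begin{quote}
(i) the first $r$ segments inserted are short, and\\
(ii) the next $b$ are among the upper $h$ long segments, and arrive in order of
decreasing height.
\end{quote}
Each of these $r+b$ draws falls in the required group with conditional
probability at least $(h-r)/n\ge1/8$. Given this, the order in (ii) has
probability $1/b!$. Since $b!\le r^{b-1}\le e^r$, the event has probability at
least $8^{-2r}e^{-r}\ge e^{-6r}$.

On this event, each of the $b$ long segments creates a new trapezoid above each
of the $r$ short ones. Every such trapezoid conflicts with all the lower $h$ long
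segments. So $T\ge rbh$, which proves the following.

\begin{theorem}\label{lower}
Let $n$ be divisible by $4$ and let $0\le m\le\binom{n/4}2$. There are $n$
segments in general position with exactly $m$ crossings such that, for every
integer $r$ with $3\le r\le n/8$,
\[
\Pr\Big[T\ge\frac{nr^2}{4\log r}\Big]\ge e^{-6r}.
\]
\end{theorem}

\paragraph{The additive term is necessary.}
Fix any $C\ge1$, let $\tau=m/n$ be large, and take
$r=\lceil2\sqrt{C\tau\log\tau}\,\rceil$. Then $r\le\tau\le n/8$, so the threshold
in Theorem~\ref{lower} is at least $Cm$, and
\[
\Pr[T\ge Cm]\ge\exp\big(-O(\sqrt{C\tau\log\tau}\,)\big).
\]
If $m/(n\log^4n\log\log n)\to\infty$, this eventually exceeds
$\exp(-m/(n\log^2n))$. So \eqref{sen} without its additive term is false in that
range, whatever the constant $C$. By \eqref{ours} it is true for
$n\log^2n\le m\le n\log^4n/\alpha$. We do not decide whether the term is needed
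in the narrow range between these two. The same example shows that the exponent
$\sqrt{m/(n\alpha)}$ in Theorem~\ref{main} cannot be increased by more than a
factor $O(\sqrt{\alpha\log\tau}\,)$.

\paragraph{Segments without crossings.}
For $m=0$ the example is tight. By \eqref{size} we may take $z=4$. Let $n\ge16$
and $t\ge\log n$. Then $\Lambda=O(nt)$ by \eqref{lam}, and $znq=O(nt)$. In
Step~1, use \eqref{theta} with $\theta=\log t$ in place of part (a). This gives
\[
T\log t\le ct\Lambda+znqt=O(nt^2),
\]
except with probability $5e^{-t}$. Take $t=a\log n+2$ here, and
$r=\lfloor(\log n)/12\rfloor$ in Theorem~\ref{lower}.

\begin{coro}
Fix $a\ge1$ and let $n$ be large. For any $n$ non-crossing segments in general
position, $T=O_a(n\log^2n/\log\log n)$ with probability at least $1-n^{-a}$. If
$n$ is divisible by $4$, there is such an input for which
$T=\Omega(n\log^2n/\log\log n)$ with probability at least $n^{-1/2}$.
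\end{coro}

This closes the gap between the bounds $O(n\log^2n)$ and
$\Omega(n\log n\log\log n)$ of \cite{Sen18}.

\begin{thebibliography}{99}
\bibitem{Fre73} D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product. \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
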